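# Sonar: Lossless Subquadratic Decoding from Quantized Keys for Any Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free decoding methods try to attend to a long context without reading all of it. Their guarantees typically need bounded norms, a gap between scores, or a constant head dimension. We show that quantization of the keys can replace these assumptions. Let $t$ be the context length, and suppose that each key is a linear image of $O(\log t)$ bits and $O(1)$ full-precision numbers. Queries are not quantized, and the temperature is arbitrary. We give an online algorithm, Sonar, that finds the top token exactly and computes softmax attention to any inverse-polynomial error, in total expected time $O(t^{2-\delta})$ for a constant $\delta>0$. Under the Orthogonal Vectors Hypothesis, neither limit on the keys can be relaxed. The proof rests on an additive property of quantized keys: a constant number of random high-scoring keys certify that many other keys score well.

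## 1 Introduction

A Transformer compares each new query with every earlier key, so generating $t$ tokens takes $\Theta(t^2)$ comparisons. Evicting tokens lowers this cost, but a later query may need a token that has been removed.

Hao et al. (2025) proposed Radar, which keeps every token. It divides the context into segments, summarizes each segment with random features, and reads the segments with the best estimated scores. Its total time is $O(t^{1.5})$. Its guarantee concerns the identity of the best segment, and it requires a score gap that grows exponentially with the squared norms. This leaves open the question behind that work: can one decode in subquadratic time, for arbitrary weights, without changing what the model computes?

Known positive answers cover two regimes. Alman and Song (2023) allow dimension $O(\log t)$, but require entries of size $o(\sqrt{\log t})$ with logits divided by the dimension. Such a head cannot concentrate on one token among $t$. Gupta et al. (2025) and Huang and Chen (2026) allow any temperature, but require constant dimension. For unrestricted keys, every superconstant dimension is conditionally hard (Saha et al., 2026).

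In this paper, we use the fact that cached keys are stored in low precision. We present Sonar (**s**egments **o**rganized by **n**onnegative **a**dditive **r**elations), which handles keys made of $O(\log t)$ bits and $O(1)$ full-precision channels. It keeps Radar's plan of summarizing segments and occasionally restructuring them. It stores many non-contiguous segmentations and selects one for each query.

We prove that Sonar is truly subquadratic on every input of this format. The format includes constant-dimensional real keys, constant-precision keys of logarithmic dimension, and mixtures of the two. Together with known hardness results, this determines which such formats admit truly subquadratic decoding. The result is asymptotic: our $\delta$ is very small, and we make no claim of practical speed.

## 2 Methodology

Section 2.1 defines the problem, Section 2.2 describes the algorithm, and Section 2.3 states its guarantees.

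### 2.1 Background

**Dot-product attention.** At step $i\le t$, a head receives a query $q_i$, a key $k_i$ and a value $v_i$. Before seeing the next step, it must produce

$$
o_i=\frac{\sum_{j\le i}e^{q_i\cdot k_j}v_j}{\sum_{j\le i}e^{q_i\cdot k_j}}. \tag{1}
$$

The temperature is absorbed into $q_i$, and we call $q_i\cdot k_j$ a logit. We take $v_j\in[-1,1]$. Vector values are treated coordinate by coordinate.

**Quantized keys.** A key has *format $(p,m)$* if it lies in $\mathbb R^p\times\{0,1\}^m$. We call the first $p$ coordinates *free channels*, write $x(k)$ for the last $m$, and put $d=p+m$. Keys $Dk$ for a fixed matrix $D$ reduce to this case by replacing $q$ with $D^\top q$. For example:

- A vector of $d'$ fixed-point numbers with $b$ bits each uses $m=bd'$.
- Any other $b$-bit number format, including floating point, uses $m=2^bd'$.
- A full-precision outlier channel uses one free channel. So does an arbitrary additive bias on each key, such as ALiBi (Press et al., 2022).

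What happens to a key before it is quantized, such as a rotary embedding, is immaterial.

**Problem formulation.** At every step we want an index maximizing $q_i\cdot k_j$ and an approximation of $o_i$. Inputs may depend on earlier outputs. All input numbers have $t^{o(1)}$ binary digits before and after the point, and this is the only restriction on queries. We write $\tilde O$ to hide factors $t^{o(1)}$. We assume that $t$ is a large power of two, and $\log$ is binary.

### 2.2 The proposed algorithm: Sonar

**Slack and shadows.** Fix a query $q$ and a set $Q$ of keys. Let $\operatorname{top}(Q)=\max_{k\in Q}q\cdot k$. The *slack* of $k$ is $\operatorname{top}(Q)-q\cdot k$. For a small parameter $\tau$, let $w(Q)$ be the least $w$ such that at least $\tau|Q|$ keys have slack at most $w$. Thus

$$
\text{fewer than }\tau|Q|\text{ keys have slack less than }w(Q). \tag{2}
$$

We want to estimate logits to within a small fraction of $w(Q)$. The difficulty is that $w(Q)$ can be superpolynomially smaller than the range of the logits, or even zero.

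The slack is an affine function that is nonnegative on $Q$. We therefore define the *shadow* of a tuple $\mathbf a=(a_1,\dots,a_R)\in Q^R$ as

$$
S(\mathbf a)=\Big\{k\in Q:\ f(k)\le\sum_{i=1}^R f(a_i)\ \text{ for every affine } f \text{ that is nonnegative on } Q\Big\}.
$$

It does not depend on the query, and membership can be tested by linear programming. Whenever all the $a_i$ have slack at most $w$, every key in the shadow has slack at most $Rw$.

**Hierarchical structure.** We cut the context into blocks of $n=\lceil t^\beta\rceil$ tokens for a small constant $\beta$, and divide each block into *pieces*. Each piece $Q$ stores several *layouts*, built from shadows of random tuples. A layout partitions $Q$ into *cells* and writes every key as

$$
k=y(k)+\rho(k).
$$

Within a cell, $\rho(k)$ varies only in the $p$ free channels. For every query, some layout satisfies $|q\cdot y(k)|=O(w(Q))$ for all its keys. The logit is thus a bounded term plus a constant-dimensional term.

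**Segment summaries.** Cells are divided into *groups*. On a group, $q\cdot y(k)$ is nearly constant outside a short list of exceptions. Groups are cut into small segments, which store low-degree moments of their keys. If $w(Q)$ is large, few keys matter and we read them. If it is small, we sum the contributions of the relevant keys from the moments. Exceptions are always read directly.

**Dynamic restructuring.** The groups are built from earlier queries. If a query reads too many keys, we use it to build new groups. A packing argument bounds the number of such events independently of the number of queries.

**The overall algorithm.** Each query visits every completed block and scans the incomplete one. Appendix A lists the steps.

### 2.3 Theoretical justifications

For general real keys, a shadow may contain only the tuple itself. This happens for the vertices of a cyclic polytope of dimension at least $2R$. Our first lemma shows that quantized keys behave differently.

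**Lemma 1.** *Let $Q$ have format $(p,m)$. Put $\kappa=2^{-p}/(p+1)$, let $r$ be an integer with $2^r\ge(3/\kappa)^2$, and let $R=(p+1)r$. If $T\subseteq Q$ is nonempty and $\mathbf a$ is uniform in $T^R$, then*

$$
\Pr\left[\,|S(\mathbf a)|\ge\frac{|T|}{2(r+1)^{m/r}}\,\right]\ge\frac\kappa3 .
$$

*Proof.* See Appendix B. ∎

When $m=O(\log t)$, a large constant $r$ makes the loss $(r+1)^{m/r}$ an arbitrarily small power of $t$. This leads to the main result.

**Theorem 2.** *For every integer $p\ge0$ and all constants $C,A,\eta>0$, there are $\delta>0$ and a randomized online algorithm with the following properties on keys of format $(p,m)$, where $m\le C\log t$.*

1. *At every step $i$, it returns an index in $\arg\max_{j\le i}q_i\cdot k_j$ and a number $\hat o_i$ with $|\hat o_i-o_i|\le t^{-A}$. These outputs are always correct.*
2. *Its total expected time, including all preprocessing, is $O(t^{2-\delta})$. Its memory is $O(t^{1+\eta})$.*

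*Both properties hold when the inputs are chosen adaptively.*

*Proof.* Appendix B constructs the pieces, layouts and groups. Appendix C combines them. ∎

## 3 Consequences

### 3.1 Decoding a whole model

Call a Transformer *admissible* if it meets the following conditions.

- It has $O(1)$ layers, and its width and number of heads are $t^{o(1)}$.
- Its keys have format $(O(1),O(\log t))$, and its activations are bounded by $t^{O(1)}$.
- Each operation outside attention acts on one position, is $t^{O(1)}$-Lipschitz, and can be evaluated to any inverse-polynomial accuracy in time $t^{o(1)}$.

Two operations are random: choosing the bits of a key, for instance by stochastic rounding, and sampling the next token. For these, distance and accuracy refer to the total variation distance between output distributions.

**Corollary 3.** *For every admissible Transformer and every constant $A$, one can generate $t$ tokens in expected time $O(t^{2-\delta})$, for some $\delta>0$, so that the whole sequence is within total variation distance $t^{-A}$ of dense decoding.*

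*Proof.* Rescale the values, and run every head and every other operation with error $t^{-A'}$. Couple each random choice optimally with dense decoding. While all choices agree, let $e_l$ be the largest activation error after layer $l$, over all positions.

Changing every logit by at most $\zeta$ changes the softmax weights by at most $2\zeta$ in $\ell_1$. Hence $e_0\le t^{-A'}$ and $e_l\le t^c(e_{l-1}+t^{-A'})$, where $c$ is independent of $A'$. The depth is constant, so each of the $t^{1+o(1)}$ random choices is the first to disagree with probability at most $t^{c'-A'}$, with $c'$ independent of $A'$. Take $A'=A+c'+2$. ∎

With deterministic rounding, Theorem 2 still applies to each head, but a small error can change a later rounding decision.

### 3.2 Both limits on the keys are necessary

The Orthogonal Vectors Hypothesis (OVH) states that for every $\delta>0$ there is a $c$ such that no randomized $O(N^{2-\delta})$-time algorithm detects an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{c\log N}$. The next statement restates known hardness results in our setting.

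**Proposition 4.** *Assume OVH, and let $p,m\le t^{o(1)}$ be efficiently computable functions of $t$. If $m=\omega(\log t)$ or $p=\omega(1)$, then computing (1) to error $1/3$ requires total time $t^{2-o(1)}$.*

*Proof.* Consider deciding whether $a\cdot b\ge z$ for some pair from two sets of $N$ integer vectors, where $z$ is an integer. Under OVH this is hard for Boolean $b$ in dimension $\omega(\log N)$: negate $a$ and take $z=0$. It is also hard for integer vectors in every efficiently computable dimension $\omega(1)$ (Saha et al., 2026, Theorem 1.2).

Let $t=2N$. First insert the keys $(b,1)$ with value $1$. Then ask the queries $4\log t\cdot(a,\frac12-z)$, inserting the key $0$ with value $0$ at each step. The output is at least $1-1/t$ if some $b$ has $a\cdot b\ge z$, and at most $1/t$ otherwise. ∎

The same reduction shows that $\delta$ must tend to zero as $C$ grows. Under OVH, therefore, no accurate decoder attains Radar's exponent $1.5$ for every $C$.

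### 3.3 Exact nearest neighbors

Minimizing $\|q-Dk\|^2$ is the same as maximizing $2(D^\top q)\cdot k-\|Dk\|^2$. We can store $\|Dk\|^2$ as one more free channel. Theorem 2 then answers $t$ exact Euclidean nearest neighbor queries over $t$ such points, online, in expected time $O(t^{2-\delta})$, apart from the multiplications by $D$ and $D^\top$.

## 4 Related work

**Efficient attention.** Random features (Choromanski et al., 2021), KDEformer (Zandieh et al., 2023) and Radar (Hao et al., 2025) have guarantees that depend on norms or other properties of the input. Hao et al. suggest non-contiguous segments as future work. Gupta et al. (2025) obtain time $\tilde O(t^{2-1/d})$ in fixed dimension, and Huang and Chen (2026) improve the exponent to $2-2/(\lfloor d/2\rfloor+1)$. Those bounds are better than ours when $m=0$, but give no polynomial saving when $d$ grows. Our last step, which sums a polynomial over a window below the maximum, follows Gupta et al. Correcting a low-rank approximation on a sparse set also appears in Scatterbrain (Chen et al., 2021).

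**Exact search in logarithmic dimension.** Alman and Williams (2015) and Alman et al. (2016) give subquadratic algorithms for exact nearest neighbors with Boolean or small integer coordinates. They need all queries in advance. Online structures are known for orthogonal range searching and partial match (Chan, 2017; Andoni et al., 2025). These results do not cover arbitrary linear scores or softmax sums.

**Additive and convex methods.** Kane et al. (2019) use a pigeonhole argument on sums to infer inequalities in linear decision trees. Lemma 1 is in the same spirit, but needs only a constant number of keys. Shadows play a role similar to that of Macbeath regions in approximate polytope membership (Arya et al., 2017). Lemma 5 uses the covering argument of Ruzsa (1999), and Lemma 6 adapts the recentering of Andoni and Razenshteyn (2015). We pass from a general norm to a Euclidean one using the ellipsoid of Rothvoss and Venzin (2022).

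## 5 Conclusion

Keys with $O(\log t)$ bits and $O(1)$ free channels admit online attention in truly subquadratic time, at any temperature and to any inverse-polynomial accuracy. Under OVH, exceeding either limit restores the quadratic cost. For these formats, the way keys are stored decides whether subquadratic decoding is possible, and no assumption on the attention pattern is needed.

## A Complete algorithm

For each new triple $(q,k,v)$, Sonar does the following.

1. Append $(k,v)$ to a buffer. If the buffer holds $n$ tokens, turn it into a block. Build its pieces and layouts (Lemma 5), groups (Lemma 7) and segments (Appendix C).
2. For each piece $Q$ of each block:
   - Compute the scale $\omega(q)$ of every cell, and select the layout whose largest scale is smallest.
   - Obtain the groups and exceptions of that layout.
   - Find $\operatorname{top}(Q)$, and then approximate the numerator and denominator of (1) over $Q$.
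   - If either pass listed more than $\tau|Q|+1$ non-exceptional keys, update every cell of $Q$ to which Lemma 7(c) applies.
3. Scan the buffer and combine the results.

## B Essential lemmas

Fix a block of $n=\lceil t^\beta\rceil$ keys, so that $d=O(\log n)$. Keys at different positions count as different elements, even if their coordinates agree. Put

$$
B=n^{1/100}.
$$

*Polynomial time* means $\tilde O(n^c)$ for an absolute constant $c$, independent of $p,C,A,\beta$. Constants used by the algorithm are chosen rational.

We use three published results. Write $\mathbb B$ for the Euclidean unit ball, $K^\circ$ for the polar of $K$, and $N(K,K')$ for the number of translates of $K'$ needed to cover $K$.

**Fact I** (Rothvoss and Venzin, 2022, Theorem 2.1 of the arXiv version). For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that every symmetric convex body $K\subset\mathbb R^d$ has an invertible linear image $K'$ with $N(K',\mathbb B)\le2^{\varepsilon d}$ and $N(\mathbb B,c_\varepsilon K')\le2^{\varepsilon d}$. A randomized algorithm finds the linear map in time $d^{O(\log d)}$ times a polynomial in the encoding length of $K$.

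**Fact II** (Artstein et al., 2004). There are absolute constants $a,b>0$ such that $N(K^\circ,a\mathbb B)\le N(\mathbb B,K)^b$ for every symmetric convex body $K$.

**Fact III** (Dobkin and Lipton, 1976). For fixed $p$, any $H$ hyperplanes in $\mathbb R^p$ can be preprocessed with $H^{O_p(1)}$ operations so that the face of their arrangement containing a given point is found with $O_p(\log H)$ operations.

**Proof of Lemma 1.** Split $\mathbf a$ into $r$-tuples $\mathbf a^0,\dots,\mathbf a^p$. Call two tuples in $T^r$ equivalent if their Boolean parts have the same sum. There are at most $H=(r+1)^m$ classes. Independently for each $i$, draw $\mathbf b^i$ uniformly from the class of $\mathbf a^i$.

The pairs $(\mathbf a^i,\mathbf b^i)$ are i.i.d., and swapping the members of a pair preserves its distribution. Writing $\Sigma$ for the sum of a tuple, the vectors

$$
e_i=\Sigma\mathbf b^i-\Sigma\mathbf a^i\in\mathbb R^p\times\{0\}^m
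$$

are therefore i.i.d. and symmetric.

These $p+1$ vectors are linearly dependent. Dividing a dependence by a coefficient of largest absolute value expresses one vector as a combination of the others with coefficients in $[-1,1]$. There are $(p+1)2^p$ choices of that vector and of the signs of the coefficients. The corresponding events have equal probability and cover all outcomes. Hence the event

$$
\mathcal E:\qquad e_0=-\sum_{i=1}^p c_ie_i\quad\text{for some }c_1,\dots,c_p\in[0,1]
$$

has probability at least $\kappa$.

Let $f$ be affine and nonnegative on $Q$, and let $F$ denote its sum over a tuple. On $\mathcal E$,

$$
F(\mathbf b^0)=F(\mathbf a^0)+\sum_{i=1}^pc_i\big(F(\mathbf a^i)-F(\mathbf b^i)\big)\le\sum_{i=0}^pF(\mathbf a^i).
$$

Every entry of $\mathbf b^0$ then belongs to $S(\mathbf a)$. Consequently,

$$
\Pr[\mathcal E\mid\mathbf a]\le\frac{|S(\mathbf a)|^r}{|\text{class of }\mathbf a^0|}.
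$$

The class has size less than $(\kappa/3)|T|^r/H$ with probability at most $\kappa/3$. If it has at least that size and $|S(\mathbf a)|^r<(\kappa/3)^2|T|^r/H$, then the conditional probability is less than $\kappa/3$. Since $\Pr[\mathcal E]\ge\kappa$, we must have $|S(\mathbf a)|^r\ge(\kappa/3)^2|T|^r/H$ with probability at least $\kappa/3$. Taking $r$th roots proves the lemma. ∎

We now fix the parameters. Since $m=O(\log n)$, we can choose a constant integer $h\ge2$, and then a constant $r$ as in Lemma 1, such that

$$
(h+1)^m<B^{h-1},\qquad (r+1)^{m/r}\le B^{1/(3h)}.
$$

Set

$$
R=(p+1)r,\qquad \tau=B^{-1/(3hR)},\qquad \theta=\frac{\tau}{2(r+1)^{m/r}}\ \ge\ \tfrac12B^{-2/(3h)}.
$$

**Lemma 5 (layouts).** *In polynomial time, one can partition the block into at most $B$ pieces and give each piece at most $B$ layouts. Each layout has at most $B$ cells and writes $k=y(k)+\rho(k)$, with $x(\rho(k))$ constant on each cell. With probability $1-n^{-\omega(1)}$, the following holds simultaneously for all $q\in\mathbb R^d$ and all pieces $Q$: some layout of $Q$ satisfies*

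$$
|q\cdot y(k)|\le hR\,w(Q)\qquad\text{for every }k\in Q. \tag{3}
$$

*Proof.* Let $\sigma_s(Q)$ count the distinct sums of $s$ Boolean parts from $Q$, with repetition allowed. We build a tree in which a node at depth $j$ holds a set $Q$ satisfying

$$
\sigma_{h-j}(Q)\le(h+1)^mB^{-j}. \tag{4}
$$

The whole block satisfies (4) at depth $0$. No nonempty set satisfies it at depth $h-1$, so all nodes have depth at most $h-2$.

*Processing a node.* Put $s=h-j-1\ge1$. In one round, draw $\lfloor B\rfloor$ independent uniform tuples from $Q^R$. Keep those whose shadow $S$ has at least $\theta|Q|$ keys. For each kept shadow, greedily choose a maximal set of *centers* in $Q$ such that distinct centers $c,c'$ satisfy

$$
x(c)-x(c')\notin s\cdot\operatorname{conv}\big(x(S)-x(S)\big).
$$

Each test is a linear program.

Suppose that some shadow has more than $B$ centers. Translate the set of $s$-fold sums from $x(S)$ by $x(c)$, for each center $c$. By the choice of centers, these translates are disjoint. They consist of $(s+1)$-fold sums from $x(Q)$, so $\sigma_s(S)\le\sigma_{s+1}(Q)/B$. Thus $S$ satisfies (4) at depth $j+1$. Move $S$ into a new child, and start a fresh round on $Q\setminus S$ if that set is nonempty. Removing keys preserves (4).

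Otherwise, declare $Q$ a piece. Each kept shadow gives a layout. By maximality, every key $k$ can be assigned a center $c$ with $x(k)-x(c)\in s\cdot\operatorname{conv}(x(S)-x(S))$. Applying the same convex combination to the full keys gives

$$
y(k)\in s\cdot\operatorname{conv}(S-S),\qquad x(y(k))=x(k)-x(c).
$$

We use a basic solution, so $y(k)$ has $t^{o(1)}$ bits. Keys assigned to the same center form a cell, and $\rho(k)=k-y(k)$. If no shadow was kept, use one layout with a single cell and $y(k)=k$.

*Size.* Each child removes at least a $\theta$ fraction of the remaining keys. A node therefore has at most $1+\theta^{-1}\ln n$ children. The tree has at most $(2+\theta^{-1}\ln n)^h\le B$ nodes for large $n$, and there are at most $2B$ rounds.

*Success probability.* Fix a round, and let $T$ be the intersection of its set $Q$ with a closed halfspace, where $|T|\ge\tau|Q|$. By Lemma 1, each sampled tuple lies in $T^R$ and is kept with probability at least $\tau^R\kappa/3\ge B^{-1/3}\kappa/3$. All the samples fail with probability $\exp(-\Omega(B^{2/3}))$.

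Halfspaces have VC dimension $d+1$, so there are at most $(n+1)^{d+1}=2^{O(\log^2n)}$ such sets $T$. By a union bound, with probability $1-n^{-\omega(1)}$ every such set in every round contains a kept tuple.

Given a query and a piece $Q$, let $T$ consist of its keys of slack at most $w(Q)$. The shadow of a tuple from $T$ has all its slacks in $[0,Rw(Q)]$. The corresponding layout satisfies $|q\cdot y(k)|\le sRw(Q)$, which proves (3). ∎

**Lemma 6 (Euclidean clusters).** *For every constant $\xi\in(0,1)$ there is a constant $\delta_0>0$ with the following property. Any set $Y$ of at most $n$ points in a given ball of radius $2$ in $\mathbb R^d$ can be partitioned in polynomial time into at most $B$ clusters, each with a center $z$. Given $g$ with $\|g\|\le1$, one can list $O(n^{-\delta_0}|Y|)$ exceptions in time $\tilde O(B+n^{-\delta_0}|Y|)$, so that every other point satisfies $|g\cdot(y-z)|\le\xi$ for the center $z$ of its cluster.*

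*Proof.* Split the coordinates into $\ell$ sets of size at most $\lceil d/\ell\rceil$. Fix a rational grid spacing between $\xi/(8\sqrt d)$ and $\xi/(4\sqrt d)$. Let $\mathcal U$ contain the grid vectors of norm at most $1$ that are supported on one coordinate set. Comparing volumes gives

$$
|\mathcal U|\le\ell\cdot O(\sqrt\ell/\xi)^{\lceil d/\ell\rceil}\le B
$$

for a large enough constant $\ell$. Rounding coordinates toward zero places any $g\in\mathbb B$ within distance $\xi/4$ of a sum $u_1+\dots+u_\ell$ with $u_i\in\mathcal U$.

Put $\alpha=\xi/(2\ell)$, and define $\delta_0$ by $n^{-\delta_0}=B^{-\alpha^2/8}$. Start a tree with $Y$ and the center of its ball. At a node with current set $Z$ and center $z$, define

$$
Z_u=\{y\in Z:\ u\cdot(y-z)>\alpha\}.
$$

While some $u\in\mathcal U$ has $|Z_u|>n^{-\delta_0}|Z|$, move $Z_u$ into a child with center $z+\alpha u$. Every moved point satisfies

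$$
\|y-z-\alpha u\|^2\le\|y-z\|^2-\alpha^2.
$$

Hence the depth is at most $4/\alpha^2$. The number of nodes is at most $(2+n^{\delta_0}\ln n)^{4/\alpha^2}\le B$.

The points that remain at a node form a cluster, and we store its final lists $Z_u$. Given $g$, report the lists $Z_{u_i}$ and $Z_{-u_i}$ of every cluster. They contain at most $2\ell n^{-\delta_0}|Y|$ points. Every other point has $|g\cdot(y-z)|\le\ell\alpha+2\cdot\xi/4=\xi$. ∎

For a cell $Z$, write $W(q)=\max_{k\in Z}|q\cdot y(k)|$.

**Lemma 7 (groups).** *For every constant $\varepsilon'\in(0,1)$ there is $\delta_0>0$ such that every cell $Z$ has a data structure, built in expected polynomial time, that stores at most $B$ partitions of $Z$ into $O(B^2)$ groups each. It supports three operations.*

*(a) Given $q$, it computes a scale $\omega(q)\ge0$ in time $\tilde O(B)$.*

*(b) In time $\tilde O(B^2+n^{-\delta_0}|Z|)$, it selects a stored partition, computes a number $\mu_G$ for each group $G$, and lists $O(n^{-\delta_0}|Z|)$ exceptions. Every other key $k\in G$ satisfies*

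$$
|q\cdot y(k)-\mu_G|\le\varepsilon'\omega(q).
$$

*(c) If $\omega(q)>2W(q)$, it can be updated in expected polynomial time. Over any sequence of queries, even an adaptive one, the expected number of updates is $O(B)$.*

*Proof.* Work in the span of the vectors $y(k)$, and regard $q$ as a linear functional on it. If the span is zero, use one group and $\omega(q)=\mu_G=0$. Otherwise let $K=\operatorname{conv}\{\pm y(k)\}$, so that $K^\circ=\{q:W(q)\le1\}$.

Apply Fact I with a small enough constant $\varepsilon$, and then Fact II. After transforming the points, and transforming queries by the inverse transpose, we have

$$
N(K,\mathbb B)\le B,\qquad N(K^\circ,\Lambda\mathbb B)\le B \tag{5}
$$

for a constant $\Lambda\ge1$. Before and after this map, $K$ lies between balls of radii $2^{\pm t^{o(1)}}$. We may therefore round the map to $t^{o(1)}$ bits and rescale, changing $\Lambda$ by a constant factor. Assume for now that the randomized construction succeeded.

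*Clusters.* Choose a maximal set of points $y(k)$ with pairwise distances greater than $2$. By (5), it has at most $B$ members. It divides the cell into at most $B$ parts, each in a ball of radius $2$. Apply Lemma 6 to every part with $\xi=\varepsilon'/(4\Lambda)$, obtaining at most $B^2$ clusters.

*References.* Maintain a list of vectors $\hat q\in K^\circ$, initially just $0$, with pairwise distances greater than $2\Lambda$. By (5), it has at most $B$ members. For each reference $\hat q$, divide $[-1,1]$ into $\lceil2/\varepsilon'\rceil$ equal intervals. Split every cluster according to the interval containing $\hat q\cdot y(k)$. This is the partition stored for $\hat q$.

*Operation (a).* Say that $\hat q$ *matches* $q$ at scale $\omega$ if $\|q-\omega\hat q\|\le2\Lambda\omega$. We try $\omega=0$ and all powers $2^j$ with $|j|\le L$. Here $L=t^{o(1)}$ is large enough that every nonzero $W(q)$ and $\|q\|$ lies in $[2^{-L},2^L]$. Let $\omega(q)$ be the least scale with a match. It exists because $0$ is a reference.

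*Operation (b).* A match at scale $\omega=\omega(q)$ gives $q=\omega\hat q+2\Lambda\omega g$ with $\|g\|\le1$. Use the partition of $\hat q$ and the exceptions for $g$ from Lemma 6. For a group with interval midpoint $a$ and cluster center $z$, set

$$
\mu_G=\omega a+2\Lambda\omega\,g\cdot z.
$$

Outside the exceptions, the error is at most $\omega\varepsilon'/2+2\Lambda\omega\xi=\varepsilon'\omega$.

*Operation (c).* If $\omega(q)>2W(q)$, then $W(q)>0$. Let $\omega_0$ be the power of two in $[W(q),2W(q))$. No reference matches at scale $\omega_0$. Thus $q/\omega_0$ lies in $K^\circ$ at distance greater than $2\Lambda$ from every reference. Add it to the list and build its partition.

*Failure of the randomized construction.* The inequality in (b) holds for any invertible map. Only the size bounds use (5). We rebuild the cell with fresh randomness if the map is singular or too long, or if there would be more than $B$ parts or references. Each attempt succeeds with at least constant probability, and a successful attempt is never discarded. The expected number of updates is therefore $O(B)$. ∎

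## C The proof of Theorem 2

**Segments.** Cut every stored group into segments of $\nu$ keys, with at most one shorter segment per group. Within a segment, the order of the numbers $q\cdot\rho(k)$ depends only on the first $p$ coordinates of $q$. Breaking ties by position, it is determined by an arrangement of at most $\nu^2$ hyperplanes in $\mathbb R^p$.

Take $\nu=\lfloor n^{1/c(p)}\rfloor$, with $c(p)\ge2$ large enough that Fact III preprocesses this arrangement in time $\tilde O(n)$. Store the order belonging to every face.

Choose $J=\lceil\varepsilon_1\log t\rceil$, with the constant $\varepsilon_1>0$ small enough that

$$
\binom{d+J}{J}\le\big(e(1+d/J)\big)^J\le\sqrt\nu .
$$

This is possible because $d=O(\log t)$ and $\nu=t^{\Omega(1)}$. For every prefix of every stored order, keep the exact moments $\sum k^\alpha$ and $\sum v_kk^\alpha$ for all multi-indices $|\alpha|<J$, where $v_k$ is the value paired with $k$. All of this takes polynomial time, both initially and when an update creates new groups.

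**Constants.** Put $\Gamma=(A+2)\log t$ and $\gamma=\Gamma/M$, for a large constant integer $M$. Let $\mathcal T$ be the Taylor polynomial of the exponential of degree $J-1$. For $M$ large enough,

$$
|e^z-\mathcal T(z)|\le e^{2\gamma}(2e\gamma/J)^J\le t^{-A-2}\qquad\text{for }|z|\le2\gamma. \tag{6}
$$

Use Lemma 7 with $\varepsilon'=1/(2hR(M+5))$.

**Proxy logits.** Fix a query and a piece $Q$. Run operation (a) on every cell of every layout. Select the layout whose largest scale is smallest, and let $\Delta$ be $\varepsilon'$ times that largest scale. Run operation (b) on the selected layout only. Define the *proxy* of a key $k\in G$ by

$$
\lambda(k)=\mu_G+q\cdot\rho(k).
$$

Call a key *regular* if it is not an exception. Every regular key satisfies

$$
|q\cdot k-\lambda(k)|\le\Delta. \tag{7}
$$

Fact III gives the order of the proxies in every segment. With a heap, we can list the keys of $Q$ in decreasing proxy order at cost $\tilde O(1)$ per key and per segment. With binary search and prefix moments, we can sum the moments over any proxy interval at cost $\tilde O(\sqrt\nu)$ per segment.

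Suppose that the event of Lemma 5 holds and that no cell of $Q$, in any layout, has $\omega(q)>2W(q)$. Then (3) and the choice of layout give

$$
(M+5)\Delta\le w(Q). \tag{8}
$$

The correctness of the following two passes uses only (7). We use (8) only to bound their cost.

**Finding the maximum.** Read all exceptions. If there is no regular key, we have read the whole piece. Otherwise, list keys until the first regular key appears, and call its proxy $a$. Its logit is at least $a-\Delta$, and all regular logits are at most $a+\Delta$.

If $\Delta=0$, or if some exception has logit at least $a+\Delta$, the best key read so far is a maximizer.

Otherwise $\operatorname{top}(Q)\le a+\Delta$. Continue listing through proxy $a-2\Delta$. Every remaining regular key has logit less than $a-\Delta$, so we have found a maximizer. Every listed regular key has slack at most $4\Delta$. Under (8), this is less than $w(Q)$, so by (2) there are fewer than $\tau|Q|$ such keys.

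**Summing the weights.** Write $u=\operatorname{top}(Q)$. We approximate $\sum_{k\in Q}v_ke^{q\cdot k-u}$ with error at most $t^{-A-2}$ per key. The denominator is the case $v_k=1$. Exceptions are summed directly. Regular keys with slack greater than $\Gamma$ may be omitted, since $e^{-\Gamma}\le t^{-A-2}$.

*Case 1: $\Delta>\gamma$.* List the keys with proxy at least $u-\Gamma-\Delta$, and sum the regular ones directly. By (7), every omitted regular key has slack greater than $\Gamma$. Every listed regular key has slack at most $\Gamma+2\Delta<(M+2)\Delta$. Under (8), there are again fewer than $\tau|Q|$ of them.

*Case 2: $\Delta\le\gamma$.* Every regular key with slack at most $\Gamma$ has its proxy in $[u-\Gamma-\gamma,\ u+\gamma]$. Partition this range into $M+2$ intervals of length $\gamma$. Let $I$ be one of them, with left endpoint $b\le u$. A regular key with proxy in $I$ has $|q\cdot k-b|\le2\gamma$.

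Use the moments to compute

$$
\sum_{k:\ \lambda(k)\in I}v_k\,\mathcal T(q\cdot k-b),
$$

and subtract the terms belonging to exceptions. Both steps use exact rational arithmetic on $t^{o(1)}$-bit numbers, so large exceptional terms cancel exactly. Multiply the result by $e^{b-u}\le1$. By (6), the error is at most $t^{-A-2}$ per regular key.

**Accuracy.** Scan the buffer, and take the maximum logit $u^*$ over the buffer and all pieces. This gives an exact maximizer. Multiply the sums of each piece by $e^{\operatorname{top}(Q)-u^*}\le1$, and add them to the buffer's contribution.

Evaluating exponentials to $O(\log t)$ bits, both the numerator and the denominator have error at most $2t^{-A-1}$. The true denominator is at least $1$, and $|o_i|\le1$. Therefore

$$
|\hat o_i-o_i|\le\frac{4t^{-A-1}}{1-2t^{-A-1}}\le t^{-A}.
$$

This holds for every outcome of the random choices.

**Time for a fast visit.** Call a visit to a block *slow* if, in some piece $Q$, either pass lists more than $\tau|Q|+1$ regular keys. Otherwise call it *fast*.

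A block has at most $B^3$ cells over all layouts, so selecting layouts costs $\tilde O(B^4)$. The selected layouts have $O(B^4)$ groups, at most $n/\nu+O(B^4)$ segments, and $O(n^{1-\delta_0})$ exceptions in total. A fast visit therefore costs

$$
\tilde O\Big((n/\nu+B^4)\sqrt\nu+n^{1-\delta_0}+\tau n\Big)=\tilde O(n^{1-\delta_1})
$$

for some constant $\delta_1>0$.

**Time for slow visits.** A slow visit takes polynomial time. Afterwards, we compute $W(q)$ directly for every cell of the affected pieces and update each cell with $\omega(q)>2W(q)$.

On the event of Lemma 5, at least one update takes place, since otherwise (8) would hold and the visit would have been fast. By Lemma 7, the expected number of updates in the block is $O(B^4)$. The event of Lemma 5 fails with probability $n^{-\omega(1)}=t^{-\omega(1)}$. Even if all $t$ visits are then slow, their contribution to the expectation is negligible.

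These bounds hold for adaptive inputs. A block's keys are fixed before its random choices are made, Lemma 5 covers all queries at once, and Lemma 7 permits any sequence of queries.

**Total cost.** Construction, slow visits and updates take expected time $\tilde O(n^{c_0})$ per block, for an absolute constant $c_0\ge1$. The memory per block obeys the same bound. Since $c_0$ does not depend on $\beta$, we may take $\beta=\min(\eta,1)/(2c_0)$. The total memory is then $O(t^{1+\eta})$. Including the buffer, the total expected time is

$$
\tilde O\Big(\frac tn\,n^{c_0}+t\cdot\frac tn\,n^{1-\delta_1}+tn\Big)=O(t^{2-\delta}),
\qquad \delta=\min\{\beta\delta_1/2,\ 1/4\}.
$$

This proves Theorem 2. ∎

## D Discussion on future work

**The exponent.** We have not optimized $\delta$. Its best possible dependence on $p$ and $C$ remains open.

**Memory.** Sonar uses $t^{1+\eta}$ memory, whereas Radar adds only $O(\sqrt t)$ summaries to the cache. We do not know whether Theorem 2 holds with sublinear extra memory.

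**Other number formats.** A general $b$-bit format costs $2^b$ Boolean coordinates per channel in our reduction. It is open whether subquadratic decoding is possible whenever channel $i$ takes at most $U_i$ arbitrary real values and $\prod_iU_i\le t^{O(1)}$.
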